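# Condorcet Cycles in the Coupled Friedkin-Johnsen Model of Popularity Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coupled Friedkin-Johnsen model of Cocca, Frasca and Ravazzi, popularity results from social influence, recommendations, and content quality. We ask whether head-to-head contests rank the influencers when quality plays no role. Under a mild connectivity assumption, we prove a dichotomy. Either the network is balanced and popularity never changes, or every interior profile of initial attention lies on a Condorcet cycle and beats every other interior profile through a finite chain of contests. On an observable network of $n$ users, every tournament among $n$ influencers occurs. We also determine which limit popularities, over all subsets of competitors, arise as the network, parameters and initial conditions vary: they are exactly the choice probabilities of random rankings with full support.

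## 1 Introduction

Models of social influence usually come with a measure of who matters. In the DeGroot and Friedkin-Johnsen models [1, 2], the long-run average opinion is a fixed weighted average of the initial opinions. Bressan et al. [3] obtain weights of the same kind, which generalize PageRank, for a market driven by recommendations. In such models each competitor has a score, the weighted sum of its support among the users, and the higher score wins.

Cocca, Frasca and Ravazzi [4] couple several Friedkin-Johnsen dynamics, one per influencer, through a normalized popularity index. When quality is irrelevant, their Theorem 2 again writes the limit popularity as a weighted sum of the initial condition, with weights common to all influencers. They do not compute the weights, but bound their distance from a fixed stationary distribution. For a stochastic version, the same authors later split the probability of winning the whole audience into a centrality score and a correction due to the platform [5]. Both works keep the set of competitors fixed.

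This paper asks what happens when that set changes. *If influencer 1 ends up more popular than influencer 2 when the two compete, and 2 more popular than 3, does 1 end up more popular than 3?* To our knowledge, the question has not been studied. We give three answers, for the model without quality and under a connectivity assumption weaker than that of Theorem 2 in [4].

1. Transitivity holds only on balanced networks, where popularity is constant in time. On every other network, no nonconstant score of the interior initial conditions, linear or not, agrees with the contests (Theorem 1).
2. On an observable network of $n$ users, which is the generic case, every pattern of wins and losses among $n$ influencers occurs (Theorem 2).
3. Over all networks, parameters and initial conditions, the possible outcomes of all contests are exactly those of a random ranking with full support (Theorem 3). In particular, the three winners in a cycle can each get any share between $1/2$ and $2/3$, but cannot all get $2/3$.

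These statements have counterparts in social choice: the theorems of McKelvey and Schofield on majority cycles [6, 7], McGarvey's theorem on tournaments [8], and the theory of random utility [9, 10]. Those results start from voters with preferences and do not apply to the dynamics studied here. Two known ideas enter the proofs. Theorem 2 uses the link between cycles and non-integrable differential forms [11], through a second-order expansion like that of [12]. Theorem 3 uses the representation of proportional choice by exponential clocks [13].

Section 2 recalls the model and defines the contests. Section 3 presents the results, Section 4 discusses them, and Section 5 concludes. The longer proofs are in the appendices.

## 2 The model

Let $\mathcal V$ be a set of $n$ users and $\mathcal I$ a set of $m$ influencers. The social network is described by a row-stochastic matrix $P$. User $v$ gives nonnegative weights $\alpha_v,\beta_v,\gamma_v$, with sum one, to neighbors, recommendations and quality. Influencer $i$ has quality $q^{(i)}\in[0,1]$. We write $M=\mathrm{diag}(\alpha)P$ and denote by $\mathbf 1$ the vector of ones.

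*Modeling contests:* Each influencer has a *profile* $x^{(i)}(0)\in[0,1]^n\setminus\{0\}$, which lists the attention that it initially receives from the users. The contest among a nonempty set $S\subseteq\mathcal I$ is the dynamics of [4] run with only these influencers:
$$
x^{(i)}(t+1)=Mx^{(i)}(t)+\beta\,\pi_S^{(i)}(t)+\gamma\, q^{(i)},\qquad
\pi_S^{(i)}(t)=\frac{\mathbf 1^\top x^{(i)}(t)}{\sum_{j\in S}\mathbf 1^\top x^{(j)}(t)} .
\tag{1}
$$
An influencer brings the same profile to every contest. We take $\beta\ne0$, so that the denominator stays positive. The main results use the following assumption.

**Assumption 1.** We have $\gamma=0$, and in the graph of $P$ every node has a path to some node $w$ with $\alpha_w<1$.

Under Assumption 1, $M$ is Schur stable [14, Lemma 5]. We will see that the limits $\pi_S^{(i)}=\lim_{t\to\infty}\pi_S^{(i)}(t)$ exist.

*Modeling outcomes:* A profile $x$ *beats* a profile $y$, written $x\succ y$, if its limit popularity in the contest between the two exceeds $1/2$. They *tie* if it equals $1/2$. A *Condorcet cycle* is a triple with $y\succ y'\succ y''\succ y$. More generally, a *table* assigns a probability vector on $S$ to each nonempty $S\subseteq\mathcal I$, and we call $(\pi_S^{(i)})$ the *limit table*.

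*Balanced networks:* The network is *balanced* if all columns of $M$ have the same sum. If all users share one value $\alpha\in(0,1)$, this means that $P$ is doubly stochastic. If moreover they weight their neighbors equally in a connected undirected graph, it means that the graph is regular.

## 3 Qualitative analysis

We first compute the limit popularity. We then study head-to-head contests on a given network, and finally contests among arbitrary sets of influencers.

### 3.1 Asymptotic behavior of one contest

Define
$$
k_t=\tfrac1n(M^\top)^t\mathbf 1,\qquad p_t=k_{t-1}^\top\beta,\qquad H_t=\sum_{s=1}^tp_s,\qquad
f_i(t)=k_t^\top x^{(i)}(0)+q^{(i)}\sum_{s<t}k_s^\top\gamma .
$$
Solving the linear part of (1) and averaging over the users gives
$$
\Big(H_t+\sum_{j\in S}f_j(t)\Big)\pi_S^{(i)}(t)=f_i(t)+\sum_{s<t}p_{t-s}\,\pi_S^{(i)}(s).
\tag{2}
$$

Let Assumption 1 hold. Then $k_t\to0$ geometrically, and $\beta=\mathbf 1-M\mathbf 1$ gives $H_t=1-k_t^\top\mathbf 1$. The bracket in (2) equals $Z_t(z_S)$, where
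$$
Z_t(z)=1+k_t^\top(z-\mathbf 1),\qquad z_S=\sum_{j\in S}x^{(j)}(0).
$$
The set $\mathcal D=\{z\in\mathbb R^n: Z_t(z)>0\text{ for all }t\ge0\}$ is open and convex, and contains every nonzero nonnegative vector.

The sequence $(p_t)_{t\geq1}$ is a probability distribution with $p_1>0$ and finite mean $\bar p$. Let $0=W_0<W_1<\cdots$ be a random walk with this step distribution, and let $\mathcal W$ be its range. The renewal theorem [15] states that $\mathbb P(t\in\mathcal W)\to1/\bar p$.

**Proposition 1 (Limit popularity).** *Under Assumption 1, $\pi_S^{(i)}=\phi(z_S)^\top x^{(i)}(0)$, where*
$$
\phi(z)=\sum_{s\ge0}\psi_s(z)\,k_s,\qquad
\psi_s(z)=\frac1{\bar p}\,\mathbb E\prod_{j\ge0}\frac1{Z_{s+W_j}(z)} .
\tag{3}
$$
*The map $\phi$ is real analytic on $\mathcal D$ and jointly continuous in $(M,z)$.*

*Proof.* Iterating (2), with all $Z_t$ evaluated at $z_S$, gives
$$
\pi_S^{(i)}(t)=\sum_{s\le t}k_s^\top x^{(i)}(0)\;
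\mathbb E\Big[\mathbb 1_{\{t-s\in\mathcal W\}}\prod_{j:\,W_j\le t-s}Z_{s+W_j}^{-1}\Big].
$$
Since $\sum_r|Z_r^{-1}-1|<\infty$, the products of $Z_r^{-1}$ over arbitrary sets of times are uniformly bounded. Moreover, replacing $Z_r$ by $1$ for all $r>T$ changes them by an amount that vanishes uniformly as $T\to\infty$.

After this truncation, and for $t>T$, the product is determined by the walk up to the first $j$ with $s+W_j>T$. Given that part of the walk, the probability that $t-s\in\mathcal W$ tends to $1/\bar p$. Hence the expectation tends to $\psi_s$, and dominated convergence in $s$ gives (3).

The truncated expressions are rational in $(M,z)$, and the estimates are locally uniform in $M$ and in complex $z$. This proves analyticity and continuity. ∎

The same estimates show that $\psi_s,\psi_{s+1},\dots$ are analytic and uniformly bounded in a complex neighborhood of any point where $Z_t>0$ for all $t\ge s$.

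At $z=\mathbf 1$, the vector $\phi$ is proportional to the PageRank-type centrality $(I-M^\top)^{-1}\mathbf 1$. In general the weights are common to the influencers within a contest, but they change from one contest to another.

### 3.2 Head-to-head contests on a given network

This change of weights can destroy transitivity.

**Example 1.** Take three users with $\alpha=(1,0,0)$, $\gamma=0$ and $P_{12}=1$: user 1 copies user 2, and the other two follow the recommendations. For $t\geq2$, equation (2) reads $3\pi(t)=2\pi(t-1)+\pi(t-2)$, so the limit is $(3\pi(1)+\pi(0))/4$. Summarize a profile $x$ by $a=\mathbf 1^\top x$ and $b=x_2$. Then $x\succ x'$ if and only if
$$
(8+b+b')(a-a')+3(a+a')(b-b')>0 .
$$
Therefore
$$
(0.99,\,0,\,0.99)\succ(0.44,\,0.5,\,0.44)\succ(0,\,1,\,0)\succ(0.99,\,0,\,0.99),
$$
the three values of the left-hand side being $0.06$, $0.04$ and $0.12$.

The next result, proved in Appendix A, shows that cycles are everywhere as soon as popularity can move at all.

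**Theorem 1 (Dichotomy).** *Let Assumption 1 hold. If the network is balanced, popularity is constant in time in every contest, and $x\succ y$ if and only if $\mathbf 1^\top x>\mathbf 1^\top y$. Otherwise, for every connected open set $\mathcal O\subseteq(0,1)^n$:*

*(i) every $y\in\mathcal O$ belongs to a Condorcet cycle contained in $\mathcal O$;*

*(ii) for all $x,y\in\mathcal O$ there is a finite chain $x\succ y_1\succ\cdots\succ y_\ell\succ y$ in $\mathcal O$.*

On an unbalanced network, a chain of victories thus leads from the profile $0.01\cdot\mathbf 1$ to the profile $0.99\cdot\mathbf 1$. By (ii), any function $V$ on $\mathcal O$ such that $x\succ y$ implies $V(x)\ge V(y)$ is constant.

A network is balanced exactly when the vectors $k_t$ span a line. At the other extreme, we call it *observable* if the pair $(M,\mathbf 1^\top)$ is observable, that is, if $k_0,\dots,k_{n-1}$ are linearly independent. Almost every $M$ has this property, because their determinant is a polynomial in $M$ that is nonzero at diagonal matrices with distinct entries. The following theorem is proved in Appendix B.

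**Theorem 2 (All tournaments).** *Let Assumption 1 hold, let the network be observable, and let $\mathcal O\subseteq(0,1)^n$ be open and nonempty. For every tournament on $\{1,\dots,n\}$ there are profiles $y_1,\dots,y_n\in\mathcal O$ such that $y_i\succ y_j$ exactly when the tournament has an arc from $i$ to $j$.*

Taking $\mathcal O\subseteq(1/2,1)^n$ shows that both phenomena also occur under the condition $z_S\ge\mathbf 1$ assumed in [4].

### 3.3 Contests among arbitrary sets of influencers

Although no single ranking explains the contests, a random one does. A *ranking* is a bijection $\sigma:\mathcal I\to\{1,\dots,m\}$, with rank $1$ at the top. A distribution $\mu$ on rankings *induces* the table
$$
(\Lambda\mu)_S^{(i)}=\mu\{\sigma:\ i\text{ is the top element of }S\}.
$$

**Proposition 2 (Random ranking).** *For any network, any parameters with $\beta\neq0$, any qualities and profiles, and any time $t$, the table $(\pi_S^{(i)}(t))$ is induced by a distribution $\mu_t$. Under Assumption 1, the limit table is induced by a distribution with full support.*

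*Proof.* We define $\mu_t$ recursively. Give influencer $i$ an exponential clock of rate $f_i(t)$, and the platform a clock of rate $H_t$, all independent. A clock of rate zero never rings. Rank first, in order of ringing, the influencers that ring before the platform. Order the others by an independent ranking with law $\sum_{s<t}(p_{t-s}/H_t)\mu_s$. This is well defined: at $t=0$ all influencers ring and the platform does not, while $H_t>0$ for $t\ge1$.

Influencer $i$ tops $S$ in two cases. Either it rings first among the clocks of $S$ and of the platform, or the platform does and $i$ tops $S$ in the independent ranking. Hence $\Lambda\mu_t$ satisfies (2), which proves the first claim.

Under Assumption 1, write $Z_t=Z_t(z_{\mathcal I})$. The event that the platform rings before everyone gives $\mu_t\ge Z_t^{-1}\sum_{s<t}p_{t-s}\mu_s$. By induction,
$$
\mu_t(\sigma)\ge\mu_0(\sigma)\,\mathbb P(t\in\mathcal W)\prod_{r\ge1}\min\{1,Z_r^{-1}\}.
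$$
The right-hand side has a positive limit. Any limit point of $(\mu_t)$ therefore has full support, and it induces the limit table. ∎

There is no other restriction, even with identical users on undirected graphs. The converse is proved in Appendix C.

**Theorem 3 (Characterization).** *A table is the limit table of an instance of (1) satisfying Assumption 1 if and only if it is induced by a distribution on rankings with full support. The instance can be chosen on a connected undirected graph, with users who weight their neighbors equally and share one value $\alpha\in(0,1)$.*

The condition can be written as explicit inequalities. Falmagne's theorem [10] states that a table is induced by some distribution if and only if all the Block-Marschak sums
$$
\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,\pi_{S'}^{(i)},\qquad i\in S\subseteq\mathcal I,
$$
are nonnegative. Each sum is the probability that $S\setminus\{i\}$ is exactly the set ranked below $i$, so full support makes it positive. Conversely, positive sums place the table in the relative interior of the polytope of induced tables, which is the image of the distributions with full support. The limit tables are thus exactly those whose Block-Marschak sums are all positive.

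**Corollary 1 (Strength of a cycle).** *Under Assumption 1,*
$$
\pi_{\{1,2\}}^{(1)}+\pi_{\{2,3\}}^{(2)}+\pi_{\{1,3\}}^{(3)}<2 .
$$
*For every $c\in(1/2,2/3)$, some instance makes all three terms equal to $c$.*

*Proof.* Three of the six orders of $\{1,2,3\}$ agree with two of the three comparisons, and the other three agree with one. This gives the inequality. For the second claim, give mass $c-1/3$ to each of the former and $2/3-c$ to each of the latter, and apply Theorem 3. ∎

## 4 Discussion

Intransitivity needs both the network and the recommendations. Without social influence ($\alpha=0$), the network is balanced. Without recommendations ($\beta=0$), popularity at time $t$ is proportional to $f_i(t)$, a score that does not depend on the rivals. This gives a precise form to the suggestion in [4] that recommendations strengthen the role of the network.

Formula (3) explains the mechanism. The network releases initial attention over time, and a profile $x$ contributes $k_t^\top x$ at time $t$. The platform converts this contribution into recommendations at the rate $1/Z_t$, which falls when a rival's attention arrives at the same time. The value of a profile therefore depends on which rival it meets.

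The results also sharpen the contrast between the two regimes of [4]. Under the hypotheses of its Theorem 3, limit popularity is proportional to quality, so contests are transitive. Without quality, an influencer can lose every head-to-head contest and still win when all $m\geq3$ compete. To see this, rank it first with probability $0.49$ and last otherwise, order the others uniformly, perturb to full support, and apply Theorem 3 above. In both regimes, however, Proposition 2 shows that the entry of a rival never increases anyone's popularity at any time.

Since popularity at a fixed time is continuous in the parameters, cycles persist over arbitrarily long finite time windows when $\gamma$ is positive and small enough.

The analysis has two limitations. Theorems 1 and 2 apply to a prescribed network but give no lower bound on the winning margins. Theorem 3 gives the sharp margins, but its construction chooses the graph, takes $\alpha$ close to one, and uses small profiles that do not satisfy $z_S\geq\mathbf 1$.

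## 5 Conclusion

Without quality, and under a mild connectivity assumption, head-to-head contests in the coupled Friedkin-Johnsen model rank the influencers only on networks where popularity is frozen. In general the outcomes are described by a random ranking, and every random ranking with full support occurs. It remains open to find the largest margin of a cycle on a given network, and to decide whether the winning probabilities of the stochastic model [5] obey a similar dichotomy.

## Appendix A. Proof of Theorem 1

If the network is balanced, each $k_t$ is a multiple of $k_0$. The vector $(f_i(t))_{i\in S}$ is then a multiple of $(\pi_S^{(i)}(0))_{i\in S}$, and (2) gives $\pi_S^{(i)}(t)=\pi_S^{(i)}(0)$ by induction.

Assume from now on that the network is not balanced. We continue the surface of profiles that tie with $y$ analytically beyond the unit cube, and show that its asymptote depends on $y$.

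**Lemma 1.** *Let $y\in(0,1)^n$. For each $u\in\mathbb R^n$ there is a unique $c=\tau_y(u)$ such that $u+y+c\mathbf 1\in\mathcal D$ and $G(c):=\phi(u+y+c\mathbf 1)^\top y$ equals $1/2$. The function $G$ is strictly decreasing, and $\tau_y$ is real analytic on $\mathbb R^n$.*

*Proof.* As a function of $c$, $Z_t$ has slope $k_t^\top\mathbf 1$. This slope is positive unless $k_t=0$, in which case $Z_t=1$. Only finitely many $Z_t(u+y)$ are nonpositive, so $G$ is defined on a half-line $(c_0,\infty)$.

At $c_0$ some $Z_t$ vanishes, and $k_t^\top y>0$ for that $t$. The bound
$$
\psi_t\ge\frac1{\bar pZ_t}\prod_{r>t}\min\{1,Z_r^{-1}\}
$$
shows that $G\to\infty$ as $c\downarrow c_0$. Each $\psi_s$ is $Z_s^{-1}$ times a positive nonincreasing function of $c$. Hence $G\to0$ as $c\to\infty$ by dominated convergence, and $G'\le\psi_0'\,k_0^\top y<0$. The analytic implicit function theorem completes the proof. ∎

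Thus a profile $u+c\mathbf 1$ beats, ties with, or loses to $y$ according as $c$ is larger than, equal to, or smaller than $\tau_y(u)$. In particular $\tau_y(y)=0$.

**Lemma 2.** *There are a time $t_0$ with $k_{t_0}\ne0$, a vector $e$, and a number $\omega\in[0,1/2)$ such that:*

*(a) $k_t^\top e\ge0$ for all $t$, and $k_{t_0}^\top e=0$;*

*(b) if $Z_{t_0}(z)>0$, then $z+Re\in\mathcal D$ for all large $R$, and $\phi(z+Re)$ decreases entrywise to $\omega k_{t_0}/Z_{t_0}(z)$ as $R\to\infty$.*

*Proof.* Monotonicity in (b), on the whole range where $z+Re\in\mathcal D$, follows from (a) and (3). For the rest we distinguish two cases, according to the spectral radius $\lambda$ of $M$.

*Case $\lambda=0$.* Let $d$ be the first time with $k_d=0$. Then $d\ge2$, since the network is not balanced, and $k_0,\dots,k_{d-1}$ are linearly independent. Take $t_0=0$, and choose $e$ with $k_0^\top e=0$ and $k_t^\top e=1$ for $0<t<d$.

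Along $z+Re$ we have $Z_t\to\infty$ for $0<t<d$, and $Z_t=1$ for $t\ge d$. Also $p_t=0$ for $t>d$. So only the term $s=0$ of (3) survives, and only on the event $W_1=d$. This gives (b) with $\omega=p_d/\bar p$, which is less than $1/2$ because $\bar p\ge p_1+2p_d$.

*Case $\lambda>0$.* We have $k_t^\top\mathbf 1\ge\|M^t\|_\infty/n\ge\lambda^t/n$. The probability vectors $\hat k_t=k_t/(k_t^\top\mathbf 1)$ are thus well defined, and $\hat k_1\ne\hat k_0$.

By the Perron-Frobenius theorem, applied to the irreducible diagonal blocks of $M$, every eigenvalue of modulus $\lambda$ is $\lambda$ times a root of unity. Choose $h\geq1$ such that all eigenvalues of $N=(M^\top/\lambda)^h$ other than $1$ have modulus less than one. For fixed $t$, the vector $N^jk_t$ is a polynomial in $j$ plus a vanishing term. The polynomial is nonzero by the lower bound above, and its leading coefficient is fixed by $N$. Hence all limit points of $(\hat k_t)$ lie in $\ker(N-I)$.

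Call a vector $g$ *separating* if $g^\top\hat k_s\neq g^\top\hat k_t$ whenever $\hat k_s\ne\hat k_t$. Such vectors are dense, as they only need to avoid countably many hyperplanes. We choose one as follows.

- If $Nk_0=k_0$, the sequence $(\hat k_t)$ is periodic and nonconstant. Take any separating $g$.
- Otherwise, take $g\perp\ker(N-I)$ with $g^\top\hat k_0<0$. Then $g^\top\hat k_0<\liminf_t g^\top\hat k_t$. Perturb $g$ to make it separating while keeping this inequality.

Either way, $g^\top\hat k_t$ attains a minimum $g_0$ and exceeds it infinitely often. Let $t_0$ be the first minimizer and $e=g-g_0\mathbf 1$. Then (a) holds, and the set $E=\{t:k_t^\top e>0\}$ is infinite.

If $t\notin E$, then $t\ge t_0$ and $\hat k_t=\hat k_{t_0}$. Since $k_t^\top\mathbf 1$ is nonincreasing, $k_t=\kappa k_{t_0}$ with $0<\kappa\le1$, so $Z_t(z)=1-\kappa+\kappa Z_{t_0}(z)>0$. The finitely many times with $Z_t(z)\le0$ therefore lie in $E$, and $z+Re\in\mathcal D$ for large $R$.

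Finally, fix $s$. The event that $s+W_j\in E$ for infinitely many $j$ has probability at least $1/\bar p$, by the renewal theorem and Fatou's lemma. It is invariant under finite permutations of the steps, so it has probability one by the Hewitt-Savage zero-one law [15]. On this event the product in (3) tends to zero as $R\to\infty$. Dominated convergence gives (b) with $\omega=0$. ∎

Write $k=k_{t_0}$.

**Lemma 3.** *For every $y\in(0,1)^n$,*
$$
(k^\top\mathbf 1)\lim_{R\to\infty}\tau_y(Re)=-H_{t_0}-(1-2\omega)\,k^\top y<0 .
\tag{4}
$$

*Proof.* The claimed limit is the solution $c^\star$ of $Z_{t_0}(y+c^\star\mathbf 1)=2\omega k^\top y$. If $c>c^\star$, Lemma 2 gives $\phi(Re+y+c\mathbf 1)^\top y<1/2$ for large $R$, so $\tau_y(Re)<c$. Conversely, for $c=\tau_y(Re)$ we have $Z_{t_0}(y+c\mathbf 1)>0$, and Lemma 2 gives
$$
\tfrac12=\phi(Re+y+c\mathbf 1)^\top y\ge\frac{\omega k^\top y}{Z_{t_0}(y+c\mathbf 1)} .
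$$
Hence $\tau_y(Re)\ge c^\star$ for every $R$. ∎

*Proof of (i).* Suppose that $y\in\mathcal O$ lies on no Condorcet cycle in $\mathcal O$. Put $X(u)=u+\tau_y(u)\mathbf 1$. Since $X(y)=y$, there is an open ball $\mathcal B$ around $y$ with $X(\mathcal B)\subseteq\mathcal O$. Every point of $X(\mathcal B)$ ties with $y$.

Any two points $x,x'\in X(\mathcal B)$ also tie with each other. Indeed, if $x\succ x'$, then for small $\varepsilon>0$ continuity and Lemma 1 would give the cycle
$$
y\succ x-\varepsilon\mathbf 1\succ x'+\varepsilon\mathbf 1\succ y .
$$
Consequently, for each $y'\in X(\mathcal B)$ we have $\tau_{y'}=\tau_y$ on $\mathcal B$, and by analyticity on all of $\mathbb R^n$. Since $\omega\neq1/2$, equation (4) yields $k^\top y'=k^\top y$.

The analytic function $k^\top X(u)$ thus equals $k^\top y>0$ on $\mathcal B$, and hence everywhere. But $k^\top X(Re)=(k^\top\mathbf 1)\tau_y(Re)$ is negative for large $R$ by (4), a contradiction.

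*Proof of (ii).* Call two points of $\mathcal O$ equivalent if a chain of victories in $\mathcal O$ leads from each to the other. This relation is symmetric and transitive, and it is reflexive by (i). If $y\succ y'\succ y''\succ y$, every $x$ close to $y$ satisfies $x\succ y'$ and $y''\succ x$, and is therefore equivalent to $y$. The equivalence classes are thus open. Since $\mathcal O$ is connected, there is only one. ∎

## Appendix B. Proof of Theorem 2

Let $r=\lfloor(n-1)/2\rfloor$, and consider on $\mathcal D$ the one-form
$$
\Phi=\phi(z)^\top dz=\sum_{s\geq0}\psi_s\,dZ_s .
$$

**Lemma 4.** *If the network is observable, then $\Phi\wedge(d\Phi)^r\ne0$ on a dense open subset of $\mathcal D$.*

*Proof.* Since $\Phi$ is analytic and $\mathcal D$ is connected, it suffices to find one such point. We look for it near a corner of $\mathcal D$.

*Step 1: the corner.* By observability, $Z_0,\dots,Z_{n-1}$ are affine coordinates on $\mathbb R^n$. Let $z^\circ$ be the point where they all vanish. The generating function
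$$
\sum_{t\geq0}Z_t(z^\circ)\xi^t=\frac1{1-\xi}+\frac1n\mathbf 1^\top(I-\xi M)^{-1}(z^\circ-\mathbf 1),
$$
multiplied by $(1-\xi)\det(I-\xi M)$, is a polynomial of degree at most $n$. This polynomial is divisible by $\xi^n$ and equals $\det(I-M)>0$ at $\xi=1$. Therefore
$$
\sum_{t\geq0}Z_t(z^\circ)\xi^t=\frac{\det(I-M)\,\xi^n}{(1-\xi)\det(I-\xi M)} .
$$
The series $1/\det(I-\xi M)=\exp\sum_{j\ge1}\mathrm{tr}(M^j)\xi^j/j$ has nonnegative coefficients and constant term one. Hence $Z_t(z^\circ)>0$ for all $t\ge n$. The functions $\psi_t$ with $t\ge n$ are thus positive, analytic and uniformly bounded near $z^\circ$.

*Step 2: coordinates.* Conditioning on the first step in (3) gives $Z_s\psi_s=\sum_{t>s}p_{t-s}\psi_t$. On $\mathcal D$, put $\eta_s=\psi_{s+1}/\psi_s$ for $s<n$, and $w_t=\psi_t/\psi_0=\eta_0\cdots\eta_{t-1}$ for $t\le n$. For $s<n$ we obtain
$$
Z_s=\sum_{s<t\le n}c_{st}\frac{w_t}{w_s}=\eta_s\,(c_{s,s+1}+c_{s,s+2}\,\eta_{s+1}+\cdots),
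\tag{5}
$$
where $c_{st}=p_{t-s}$ for $t<n$, and $c_{sn}=\sum_{t\ge n}p_{t-s}\psi_t/\psi_n$. These coefficients are analytic near $z^\circ$, and $c_{s,s+1}\ge p_1>0$.

By downward induction on $s$ in (5), $\eta_s$ is $Z_s$ times a positive analytic function near $z^\circ$. So $\eta=(\eta_0,\dots,\eta_{n-1})$ is an analytic coordinate system centered at $z^\circ$, in which $\mathcal D$ is locally the positive orthant. There the forms $\ell_t=d\log w_t$, $1\le t\le n$, are a basis. With $\ell_0=0$, we have $d\eta_s=\eta_s(\ell_{s+1}-\ell_s)$.

*Step 3: the leading term.* Differentiating (5) gives
$$
\theta:=\frac{\Phi}{\psi_0}=\sum_{0\le s<t\le n}c_{st}\,w_t\,(\ell_t-\ell_s)+w_n\zeta ,
$$
where $\zeta=\sum_{s<n}dc_{sn}+\sum_{t\ge n}(\psi_t/\psi_n)\,dZ_t$ is analytic near $z^\circ$.

Evaluate at $\eta=\varepsilon\mathbf 1$, where $w_t=\varepsilon^t$. In the basis $(\ell_t)$, every one-form or two-form that is analytic near $z^\circ$ has coefficients $O(\varepsilon)$. Hence the coefficient of $\ell_t$ in $\theta$ is $O(\varepsilon^t)$, that of $\ell_1$ is $c_{01}\varepsilon+O(\varepsilon^2)$, and
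$$
d\theta=\sum_{1\le s<t\le n}c_{st}\,\varepsilon^t\,\ell_s\wedge\ell_t+O(\varepsilon^{n+1}).
$$

The coefficient of $\ell_1\wedge\cdots\wedge\ell_{2r+1}$ in $\theta\wedge(d\theta)^r$ is a signed sum over the partitions of $\{1,\dots,2r+1\}$ into one singleton and $r$ pairs. A partition contributes $O(\varepsilon^b)$, where $b$ is the sum of the maxima of its blocks. The $j$-th smallest maximum is at least $2j-1$, with equality for all $j$ only for the partition $\{1\},\{2,3\},\dots,\{2r,2r+1\}$. The coefficient is therefore
$$
r!\;c_{01}c_{23}\cdots c_{2r,2r+1}\;\varepsilon^{(r+1)^2}\,(1+O(\varepsilon)),
$$
which is nonzero for small $\varepsilon$. Since $\Phi\wedge(d\Phi)^r=\psi_0^{r+1}\,\theta\wedge(d\theta)^r$, the lemma follows. ∎

Choose $y\in\mathcal O$ such that $\Phi\wedge(d\Phi)^r\ne0$ at $2y$, and let $J$ be the Jacobian of $\phi$ at $2y$. The skew form $\Omega(u,u')=u^\top Ju'-u'^\top Ju$ then has rank at least $2r$ on $\phi(2y)^\perp$.

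Encode the tournament by a skew matrix $T$, with $T_{ij}=1$ for each arc from $i$ to $j$. The skew matrix $T'_{ij}=T_{ij}-T_{in}+T_{jn}$ has a zero last row. Its rank is even and at most $n-1$, hence at most $2r$. By the normal form of skew forms, there are $u_1,\dots,u_n\perp\phi(2y)$ with $\Omega(u_i,u_j)=T'_{ij}$. Set
$$
a_i=T_{in}-u_i^\top Ju_i,\qquad y_i=y+\varepsilon u_i+2\varepsilon^2a_i\,y .
$$
Since $\phi(2y)^\top y=1/2$, the difference of the limit popularities in the contest between $y_i$ and $y_j$ is
$$
\begin{aligned}
\phi(y_i+y_j)^\top(y_i-y_j)
&=\varepsilon^2\big[a_i-a_j+(u_i-u_j)^\top J(u_i+u_j)\big]+O(\varepsilon^3)\\
&=\varepsilon^2T_{ij}+O(\varepsilon^3).
\end{aligned}
$$
For small $\varepsilon$, the profiles lie in $\mathcal O$ and realize the tournament. ∎

## Appendix C. Proof of Theorem 3

Necessity is Proposition 2. For sufficiency, we first approximate all induced tables and then remove the error by a fixed-point argument. Let $\Delta$ be the simplex of distributions on rankings.

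**Lemma 5.** *For every $\varepsilon>0$ there are a connected undirected graph with equally weighted neighbors, a common $\alpha\in(0,1)$, and profiles depending continuously on $\nu\in\Delta$, such that the limit table $F(\nu)$ with $\gamma=0$ satisfies $\|F(\nu)-\Lambda\nu\|_\infty\le\varepsilon$ for all $\nu\in\Delta$.*

*Proof. Step 1: a directed path.* Take users $0,\dots,L$, with $P_{v,v+1}=1$ for $v<L$ and $P_{LL}=1$. List the rankings in a fixed order, and cut $[0,L]$ into consecutive intervals $I_\sigma$ of lengths $L\nu(\sigma)$. For $\delta\in(0,1/2)$, set $x_L^{(i)}(0)=0$ and
$$
x_v^{(i)}(0)=\delta^{mv}\sum_\sigma\big|I_\sigma\cap[v,v+1]\big|\;\delta^{\sigma(i)},\qquad v<L .
$$
These entries are continuous in $\nu$ and lie in $[\delta^{mv+m},\delta^{mv+1}]$. On this network,
$$
p_t=(1-\alpha)\alpha^{t-1},\qquad f_i(t)=\frac{\alpha^t}{L+1}\sum_{t\le v<L}x_v^{(i)}(0).
$$

For $t\ge L$, equation (2) says that $\pi_S^{(i)}(t)$ is the average of its earlier values $\pi_S^{(i)}(s)$ with weights proportional to $\alpha^{-s}$. It is therefore constant from time $L$ on. For $t<L$, as $\alpha\to1$, we have $H_t\to0$ while $f_i(t)$ stays bounded away from zero. Hence, uniformly in $\nu$,
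$$
\lim_{\alpha\to1}\pi_S^{(i)}=\frac1L\sum_{t<L}\frac{\sum_{v\ge t}x_v^{(i)}(0)}{\sum_{j\in S}\sum_{v\ge t}x_v^{(j)}(0)} .
$$

If $[t,t+1]\subseteq I_\sigma$, the numerator of the $t$-th fraction is $\delta^{mt}(\delta^{\sigma(i)}+O(\delta^{m+1}))$. That fraction is then within $O(\delta)$ of the indicator that $i$ tops $S$ in $\sigma$. For each $\sigma$, the number of such $t$ differs from $L\nu(\sigma)$ by at most two, and at most $m!$ values of $t$ are left over. Choosing $L$ large, then $\delta$ small, then $\alpha$ close to one, brings the limit table within $\varepsilon/2$ of $\Lambda\nu$ for all $\nu$.

*Step 2: an undirected graph.* Replace each user $v$ by a layer of $K^{L+1}+1$ users with the same initial attentions. For $v<L$, join layers $v$ and $v+1$ by a $K^{v+1}$-regular bipartite graph. Make layer $L$ a clique. The resulting graph is connected.

With equal weights, a user in layer $v\ge1$ gives total weight $1/(K+1)$ to layer $v-1$ and the rest to layer $\min\{v+1,L\}$. A user in layer $0$ gives all the weight to layer $1$. Attention therefore stays constant on each layer.

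Since the layers have equal sizes, popularity evolves as in a system of $L+1$ users whose matrix tends to that of Step 1 as $K\to\infty$. By the continuity in Proposition 1 and the compactness of $\Delta$, the additional error is at most $\varepsilon/2$ for large $K$. ∎

Now let $\mu\in\Delta$ have full support. Let $\Delta_0$ be the space of signed measures on rankings with total mass zero, and fix a linear right inverse $\Lambda^+:\Lambda(\Delta_0)\to\Delta_0$ of $\Lambda$. Take $F$ from Lemma 5. It is continuous by Proposition 1, and $\Lambda\nu-F(\nu)\in\Lambda(\Delta_0)$ by Proposition 2.

Because $\mu$ has full support, for small enough $\varepsilon$ the continuous map
$$
\nu\mapsto\mu+\Lambda^+\big(\Lambda\nu-F(\nu)\big)
$$
sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\nu$. Applying $\Lambda$ to the fixed-point equation gives $F(\nu)=\Lambda\mu$, so $\Lambda\mu$ is a limit table. ∎
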